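\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Cnf}{C^{\mathrm{nf}}}
\newcommand{\Nn}[1]{N_{\mathrm{#1}}}

\begin{document}
\title{The Strong Converse for Channels With Hidden Ergodic States and Feedback: A Sharp Bound and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Above the capacity of a discrete memoryless channel, the probability of correct decoding of fixed-length codes tends to zero, with or without feedback. This paper determines what remains of this strong converse when the channel has a hidden state. The alphabets are finite, the state is a stationary ergodic process that is not influenced by the inputs, and the output may depend on finitely many past inputs. At a rate $R$ above the feedback capacity $C$, we prove that the probability of correct decoding is asymptotically at most $C(\Cb-R)/(R(\Cb-C))$ if $R<\Cb$, and tends to zero otherwise. Here $\Cb$ is the largest directed information rate when the transmitter is told the states before time one. The bound cannot be improved. For each value of $C/\Cb$ in $(0,1)$ we construct a channel that attains it at every rate, with a state that is a stationary coding of an i.i.d.\ process. On this channel feedback leaves the capacity unchanged, but destroys a strong converse that holds without feedback. In contrast, the strong converse with feedback holds for all absolutely regular states and all hidden Markov states with a countable underlying chain. Our main tool is a stopping inequality for the information density. It also shows that variable-length codes do not increase the feedback capacity in this model.
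\end{abstract}

\section{Introduction}
The effect of feedback on a discrete memoryless channel (DMC) is well understood. Feedback does not change the capacity $C$ \cite{Shannon}. It does not change the strong converse either: by a theorem of Kemperman and Kesten, fixed-length feedback codes of rate $R>C$ are decoded correctly with vanishing probability (see \cite{Wolfowitz}). Gains appear with variable-length codes (VLCs). Below capacity they attain Burnashev's exponent \cite{Burnashev}, and above capacity they can meet Fano's bound on the probability of correct decoding \cite{PPV},
\begin{equation}\label{eq:fano}
P_c\le \frac{C}{R}+o(1).
\end{equation}

Much less is known when the channel has a state that neither terminal observes. Heidari, Anastasopoulos and Pradhan \cite{HAP} considered states that follow a general stochastic process. They gave upper bounds on the capacity and the error exponent of VLCs in terms of directed information accumulated up to a stopping time. For a stationary ergodic state, Kim \cite{Kim} had shown that the fixed-length feedback capacity is the limit of the normalized directed information, with a converse based on Fano's inequality. Two questions remain even in that case. Can stopping at a random time increase the capacity? And is the capacity a threshold, so that \eqref{eq:fano} can be replaced by $P_c\to0$ for fixed-length codes? Ergodicity suggests that nothing random survives in the long run. With feedback, however, the transmitter decides which part of the state it gets to see.

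This paper answers both questions for finite-alphabet channels with finite input memory, driven by a stationary ergodic state that the inputs do not influence. The first answer is no (Theorem~\ref{thm:vl}). The second is also no, and we find exactly how far the strong converse can fail. Let $\Cb\ge C$ be the largest directed information rate when the transmitter starts with knowledge of the past states. If $C>0$, the largest rate $C_\epsilon$ of fixed-length feedback codes with error probability $\epsilon$ satisfies
\begin{equation}\label{eq:harm}
\frac1{C_\epsilon}\ \ge\ \frac{1-\epsilon}{C}+\frac{\epsilon}{\Cb}
\end{equation}
(Theorem~\ref{thm:main}). For each value of $C/\Cb$ in $(0,1)$, there is a channel with equality in \eqref{eq:harm} for all $\epsilon\in(0,1)$ (Theorem~\ref{thm:tight}). Its state is a stationary coding of an i.i.d.\ process, and it has the same capacity and a strong converse when feedback is removed. Inequality \eqref{eq:harm} also yields a positive result. If the joint law of the past and the distant future of the state is not singular with respect to the product of the marginals, then $C=\Cb$ and the strong converse holds (Theorem~\ref{thm:strong}). Our starting point is the idea in \cite{HAP} of following the receiver's information up to a stopping time. We show that no stopping rule can make this information outrun $Ct$ on average, over horizons that tend to infinity. A code can therefore beat capacity only by placing a bet that is at best fair, and \eqref{eq:harm} describes the best such bet.

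Among related works, Verd\'u and Han \cite{VH} expressed the strong converse as an equality between two information-spectrum quantities. Feedback versions appear in \cite{ChenAlajaji} and \cite[Prop.~5.1]{TM}. These criteria do not say whether the equality holds for an ergodic hidden state. It has been decided when the state is known at both ends \cite{TT}, and for additive noise \cite{Loyka}. The familiar failures come from non-ergodic mixtures \cite{VH} or from expected power constraints \cite{TFT}; our example has neither. The quantity $\Cb$ is modeled on Gallager's upper capacity of a finite-state channel \cite[Sec.~4.6]{Gallager}; see \cite{PWG} for the feedback case. Our restart argument resembles the restart interpretation of the Gittins index \cite{KV}. The construction borrows two ideas from cryptography: memories from which only one of two values can be read \cite{GKR}, and keys taken from a public random string at positions not known in advance \cite{Maurer}. As in Tsirelson's stochastic differential equation \cite{Tsirelson}, it hides information in the infinitely remote past.

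\section{Problem Formulation and Definitions}
Logarithms are to base two, $[1:M]=\{1,\dots,M\}$, and $z^+$, $z^-$ are the positive and negative parts of a number $z$.

A channel has finite alphabets $\CX,\CY,\mathcal S$, an input memory $\nu\ge0$, and a transition law $Q$. The state $S=(S_t)_{t\in\mathbb Z}$ is stationary and ergodic. Given all states, the inputs up to time $t$ and the earlier outputs, $Y_t$ has law $Q(\cdot|X_{t-\nu}^t,S_t)$. We realize $Y_t$ as a function of $X_{t-\nu}^t$, $S_t$ and the $t$th term of an i.i.d.\ \emph{noise} sequence independent of $S$. The terminals know $Q$ and the law of $S$, but do not observe $S$. Write $S_{\le t}$ for the states up to time $t$, and $S^n=S_1^n$. If $h$ is the entropy rate of $S$, then
\begin{equation}\label{eq:past}
I(S_{\le0};S^n)=H(S^n)-nh=o(n).
\end{equation}

\begin{definition}
A \emph{strategy} $f$ specifies the $\nu$ inputs preceding time one, and each later input $x_t$ as a function of $y^{t-1}$. Its output law is $P_f$, and its output law given the past states is $P_f(\cdot|S_{\le0})$. A \emph{code} assigns a strategy to each value of a message $W$, which is uniform on $[1:M]$ and independent of the states and the noise. A fixed-length code estimates $W$ from $Y^n$. A VLC estimates it from $Y^T$, where $T$ is a stopping time of the outputs with $\EE T<\infty$, and has rate $\log M/\EE T$.
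\end{definition}

Let $p_n(R)$ be the largest probability of correct decoding among codes of length $n$ with $M=\lceil2^{nR}\rceil$. For $\epsilon\in(0,1)$, let $C_\epsilon$ be the supremum of the rates with $\limsup_n p_n(R)\ge1-\epsilon$. The \emph{strong converse} holds if $p_n(R)\to0$ at every rate above capacity.

Let $C_n=\max I(F;Y^n)$, where $F$ is a random strategy of length $n$ independent of the states and the noise. This equals the maximal directed information \cite[Lemma~10]{Kim}. Let $\Cnf_n$ be the same maximum over strategies that ignore the outputs.

\begin{fact}[{\cite[Thms.~1 and 2]{Kim}}]\label{fact:kim}
The limit $C=\lim C_n/n$ exists and is the fixed-length feedback capacity. In particular, $p_n(R)\to1$ for $R<C$. Likewise, $\Cnf=\lim \Cnf_n/n$ is the capacity without feedback.
\end{fact}

(To obtain the model of \cite{Kim}, take as its noise at time $t$ the random map from $X_{t-\nu}^t$ to $Y_t$. These maps form a stationary ergodic process.)

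\begin{definition}
A \emph{warm start} is a random element $G$ that is conditionally independent, given $S_{\le0}$, of the states and the noise at positive times, together with a strategy $F$ that is a function of $G$. Taking the supremum over warm starts, put
\[
\Cb_n=\sup I(F,S_{\le0};Y^n)=\sup\sum_{t=1}^n I(S_{\le0},X_{1-\nu}^t;Y_t|Y^{t-1}).
\]
The \emph{upper capacity} is $\Cb=\lim \Cb_n/n$.
\end{definition}

The next lemma is proved in Appendix~\ref{app:basic}.

\begin{lem}\label{lem:basic}
The limit exists, $\Cb=\inf_n\Cb_n/n$, and $C\le\Cb\le\log|\CY|$. If $\nu=0$, then $\Cb\le C_S$, where $C_S$ is the average over $S_0$ of the capacity of the DMC $Q(\cdot|\cdot,S_0)$.
\end{lem}

We use two standard inequalities. Let $V_1,\dots,V_k$ be finite-valued and adapted to a filtration $(\mathcal H_b)$. Let $p_b$ be the conditional law of $V_b$ given $\mathcal H_{b-1}$, and let $p_b'$ be any $\mathcal H_{b-1}$-measurable law. Then $\ell=\sum_b\log (p_b(V_b)/p'_b(V_b))$ satisfies $\EE2^{-\ell}\le1$, so
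\begin{equation}\label{eq:lr}
\PP\{\ell\le-\gamma\}\le2^{-\gamma},\qquad \EE\,\ell^-\le2 .
\end{equation}
Second, for any code of length $n$ and any law $q$ on $\CY^n$,
\begin{equation}\label{eq:vh}
P_c\le\PP\Big\{\log\frac{P(Y^n|W)}{q(Y^n)}\ge\log M-\gamma\Big\}+2^{-\gamma}.
\end{equation}
Indeed, outside the displayed event each $y^n$ contributes at most $2^{-\gamma}q(y^n)$ to $P_c$ (cf.\ \cite{VH}).

\section{Main Results}
All results concern the model of Section~II. We begin with the capacity of VLCs, which was bounded from above in \cite[Thm.~1]{HAP}. The proof is in Appendix~\ref{app:vl}.

\begin{theorem}\label{thm:vl}
Let $\epsilon\in[0,1)$. Every sequence of VLCs with $M\to\infty$ and error probability at most $\epsilon+o(1)$ satisfies $\limsup\log M/\EE T\le C/(1-\epsilon)$. In particular, the feedback capacity with VLCs equals $C$.
\end{theorem}

\subsection{Upper Bound on the Probability of Correct Decoding}
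For $R>C$ define
\[
\Phi(R)=\begin{cases}\dfrac CR\cdot\dfrac{\Cb-R}{\Cb-C}&\text{if }R<\Cb,\\[2mm] 0&\text{if }R\ge\Cb.\end{cases}
\]

\begin{theorem}\label{thm:main}
For every $R>C$,
\[
\limsup_{n\to\infty}p_n(R)\le\Phi(R).
\]
Hence \eqref{eq:harm} holds if $C>0$, and the strong converse holds if $C=\Cb$.
\end{theorem}

Inequality \eqref{eq:harm} is obtained by solving $\Phi(R)=1-\epsilon$. For $\nu=0$ it remains true with the single-letter quantity $C_S$ in place of $\Cb$.

Let $\beta(g)\in[0,1]$ be the total variation distance between the law of $(S_{\le0},S_{g+1}^\infty)$ and the product of its two marginals. The following is proved in Appendix~\ref{app:strong}.

\begin{theorem}\label{thm:strong}
If $\beta(g)<1$ for some $g\ge0$, then $C=\Cb$ and the strong converse holds with feedback.
\end{theorem}

The hypothesis covers all absolutely regular states, for which $\beta(g)\to0$ at any speed. It also covers all functions of a stationary irreducible Markov chain on a countable set, periodic or not. For such a chain, the law of two consecutive states is absolutely continuous with respect to the product of its marginals, so $\beta(0)<1$.

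\subsection{Tightness of the Bound}
A \emph{B-process} is a stationary coding of an i.i.d.\ process. Every B-process is mixing, and hence ergodic.

\begin{theorem}\label{thm:tight}
For every $\kappa\in(0,1)$ there is a finite-alphabet channel with $\nu=0$, whose state is a B-process, such that $\Cnf=C=\kappa/2$, $\Cb=1/2$, and
\[
\lim_{n\to\infty}p_n(R)=\Phi(R)\qquad\text{for every }R>C.
\]
Thus \eqref{eq:harm} is an equality for every $\epsilon\in(0,1)$. Without feedback, the probability of correct decoding on this channel tends to zero at every $R>C$.
\end{theorem}

For example, if $\kappa=1/10$, feedback codes at twice the capacity succeed with probability tending to $4/9$. The last assertion of the theorem comes from the following general fact, proved for completeness in Appendix~\ref{app:nf}.

\begin{proposition}\label{prop:nf}
If $\nu=0$ and $S$ is mixing, then the strong converse holds without feedback.
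\end{proposition}

The construction also shows that the feedback capacity is discontinuous in Ornstein's $\bar d$-metric, for a fixed $Q$.

\begin{corollary}\label{cor:dbar}
For the channel of Theorem~\ref{thm:tight} there are B-processes $S^{(k)}$, jointly stationary with $S$, such that $\PP\{S^{(k)}_0\ne S_0\}\to0$, while the feedback capacity under each $S^{(k)}$ is at least $1/2=C/\kappa$.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}
For a code of length $n$, consider the information density process
\[
i_t=\log\frac{P(Y^t|W)}{P(Y^t)}=\log\big(M\,P(W|Y^t)\big),\qquad 0\le t\le n .
\]
The transmitter can compute $i_t$. We show that, on the scale $n$, this process has slope at most $\Cb$ with high probability, and slope at most $C$ on average up to any stopping time. We then stop it as soon as it can no longer reach $nR$.

\begin{lem}\label{lem:slope}
For every $\delta>0$,
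\[
\PP\Big\{\log\frac{P(Y^n|G)}{P(Y^n|G')}>n(\Cb+\delta)\Big\}\to0,
\]
uniformly over all warm starts $G$ and all functions $G'$ of $G$.
\end{lem}
\begin{IEEEproof}
Choose $L$ with $\Cb_L+1\le L(\Cb+\delta)$. Let $q$ range over the compact convex set of laws on $\CY^L$ with $q\ge|\CY|^{-L}/2$. For a strategy $F$ of length $L$ drawn from a kernel given $S_{\le0}$, consider $\EE D(P_F(\cdot|S_{\le0})\|q)$. This is affine in the kernel, and convex and continuous in $q$. It is at most $\Cb_L+1$ when $q$ is the average of the uniform law and the law of $Y^L$. By the minimax theorem, one $q$ gives this bound for all kernels. For that $q$, the bounded nonnegative function
\[
\psi(S_{\le0})=\max_fD\big(P_f(\cdot|S_{\le0})\|q\big)
\]
satisfies $\EE\psi\le L(\Cb+\delta)$.

Fix an offset $a\in\{0,\dots,L-1\}$. Consider the blocks $V_t=Y_{t+1}^{t+L}$ with $t\equiv a \pmod L$ and $0\le t\le n-L$. They miss fewer than $2L$ outputs. Let $\mathcal H_t=\sigma(G,S_{\le t},Y^t)$. Given $\mathcal H_t$, the block $V_t$ has law $p_t=P_{F_t}(\cdot|S_{\le t})$, where $F_t$ is the continuation of $F$ after $Y^t$. Two applications of \eqref{eq:lr} show that, except with probability $2\cdot2^{-\delta n}$,
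\[
P(Y^n|G)\le\prod_tP(V_t|G,Y^t)\le2^{\delta n}\prod_tp_t(V_t),
\qquad
P(Y^n|G')\ge2^{-\delta n}|\CY|^{-2L}\prod_tq(V_t).
\]
Given $\mathcal H_t$, the variable $\log(p_t(V_t)/q(V_t))$ has mean at most $\psi(S_{\le t})$, and its second moment is bounded in terms of $L$ and $|\CY|$. Chebyshev's inequality for martingales now gives, with probability $1-O(1/n)$,
\[
\log\frac{P(Y^n|G)}{P(Y^n|G')}\le\sum_{t\equiv a}\psi(S_{\le t})+3\delta n+2L\log|\CY|.
\]
Average this over the $L$ offsets. By the ergodic theorem, $L^{-1}\sum_{t=0}^{n-1}\psi(S_{\le t})\le n(\Cb+2\delta)$ with probability tending to one. None of the error estimates depends on $G$ or $G'$. This proves the lemma with $6\delta$ in place of $\delta$.
\end{IEEEproof}

For an integer $K\ge1$, the \emph{$K$-grid} consists of the times $t_k=\lfloor kn/K\rfloor$, $0\le k\le K$.

\begin{lem}[Stopping inequality]\label{lem:stop}
Fix $K$. Uniformly over all codes of length $n$, and all stopping times $T$ of the filtration $\sigma(W,Y^t)$ with values in the $K$-grid,
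\[
\EE\, i_T\le C\,\EE T+o(n).
\]
\end{lem}
\begin{IEEEproof}
Fix $\delta>0$. By Fact~\ref{fact:kim}, each segment $(t_{k-1},t_k]$ admits a code with $M_k$ messages and error probability $o(1)$, where $\log M_k\ge(C-\delta)(t_k-t_{k-1})$. The first $\nu$ uses of the segment load the initial inputs. (If $C\le\delta$, take $M_k=1$.) Let $W_1,\dots,W_K$ be independent messages for these codes.

Consider a new transmitter. It runs the given code up to time $T$, and sends $W_k$ in every segment with $t_{k-1}\ge T$. Let $\tilde Y^n$ be its output, so that $\tilde Y^T=Y^T$. This transmitter uses an ordinary feedback strategy indexed by $(W,W_1,\dots,W_K)$. Since these messages are independent,
\[
C_n+\log(K+1)\ge I(W,W_1,\dots,W_K;\tilde Y^n,T)\ge I(W;Y^T,T)+\sum_kI(W_k;\tilde Y^n,T).
\]
The posterior $P(\cdot|Y^t)$, evaluated at $t=T$, is a law on messages determined by $(Y^T,T)$. Its expected log loss is at least $H(W|Y^T,T)$, so $I(W;Y^T,T)\ge\EE\,i_T$.

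The event that the $k$th code would fail, if used, is determined by $W_k$ and the states and noise in its segment. By stationarity its probability is $o(1)$. Hence $W_k$ can be estimated from $(\tilde Y^n,T)$ with error probability at most $\PP\{T>t_{k-1}\}+o(1)$. Fano's inequality gives
\[
\sum_kI(W_k;\tilde Y^n,T)\ge(C-\delta)\sum_k(t_k-t_{k-1})\PP\{T\le t_{k-1}\}-o(n)=(C-\delta)\EE[n-T]-o(n).
\]
As $C_n=nC+o(n)$, we obtain $\EE\,i_T\le C\,\EE T+\delta n+o(n)$. Since $\delta$ is arbitrary, the lemma follows.
\end{IEEEproof}

\subsection{Connection to the Probability of Correct Decoding}
Take optimal codes of rate $R>C$. Fix a small $\delta>0$, and put $R'=R-\delta>C$ and $r=\Cb+\delta$. By \eqref{eq:vh},
\[
p_n(R)\le\PP\{i_n\ge nR'\}+o(1).
\]
If $R>\Cb$, choose $\delta$ so that $R'>r$. Then Lemma~\ref{lem:slope} with $G=W$ gives $p_n(R)\to0$. From now on $C<R\le\Cb$, so that $R'<r$.

Fix $K$. Let $T$ be the first time $t$ in the $K$-grid at which
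\[
i_t+r(n-t)<nR' .
\]
Let $A$ be the event that there is no such time, and put $T=n$ on $A$. At a grid time $t<n$, the pair $G=(W,Y^t)$ is a warm start for the remaining $n-t$ uses. Lemma~\ref{lem:slope} with $G'=Y^t$ shows that $i_n-i_t\le r(n-t)$ at all grid times, with probability tending to one. Therefore
\begin{equation}\label{eq:pA}
p_n(R)\le\PP(A)+o(1).
\end{equation}

On $A$ we have $i_T-CT\ge n(R'-C)$. Off $A$ we have $T>0$, and the stopping condition failed at the preceding grid time. So the value of the process at that time is at least
\[
z=nR'-r(n-T)-r\Delta,\qquad \Delta=\lceil n/K\rceil .
\]
Put $\xi=\sum_{k=1}^K\big[(i_{t_k})^-+(i_{t_k}-i_{t_{k-1}})^-\big]$. By \eqref{eq:lr}, $\EE\xi\le4K$. Off $A$, we have $i_T\ge z^+-\xi\ge(C/r)z-\xi$, and hence
\[
i_T-CT\ge-nC(1-R'/r)-C\Delta-\xi .
\]
Taking expectations and applying Lemma~\ref{lem:stop},
\[
\PP(A)(R'-C)-(1-\PP(A))\,C(1-R'/r)\le C/K+o(1).
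\]
That is, $\PP(A)R'(1-C/r)\le C(1-R'/r)+C/K+o(1)$. Use \eqref{eq:pA}, and let $n\to\infty$, then $K\to\infty$, then $\delta\to0$. The result is $\limsup p_n(R)\le\Phi(R)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:tight}}
The channel has a safe mode of rate $\kappa$. It also has a fast mode, which is noiseless for a transmitter that knows a certain one-time pad and useless otherwise. The pads are stored at the bottom of a binary tree of lockers, and the password of each locker is stored one level higher. The tree has no top, so a transmitter that starts at time one has no password to start from. It can instead play a lottery, in which a long period of silent listening may win the passwords for a long period in fast mode. Every lottery is asymptotically fair, so lotteries do not raise the capacity.

The state must do all this without reacting to the inputs. Lotteries must also be available at every starting time and every scale, and one period of listening must not pay for several of them.

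\subsection{The Channel}
\emph{Constants.} Put $m_j=m_0+3j$ for $j\ge0$, $c_0=1$, $c_j=2m_{j-1}$ for $j\ge1$, and $w_j=2^{-j/2}$. Choose the integer $m_0$, and then $j_1\ge64$, so large that
\begin{gather}
\eta:=\sum_{j\ge0}2^jc_j2^{-m_j}\le\kappa/6,\label{eq:eta}\\
\sum_{j\ge j_1}j^4m_jw_j\le1,\qquad
\sum_{j\ge j_1}j^3m_j\,(j2^j+jm_j+1)\exp(-2^{j/2}/j)\le\kappa.\label{eq:j1}
\end{gather}
A last constant $k_0$ is chosen below. Primitive random choices are independent, and bits are fair unless stated otherwise.

\emph{Ticks.} Each time is a \emph{tick} with probability $1/2$, independently. At all other times the state and the output are an idle symbol. (This only serves to remove periodicity.) Number the ticks consecutively, with tick $1$ the first at a positive time. Tick $u$ has \emph{address} $\omega+u$, where $\omega$ is a $2$-adic integer with i.i.d.\ fair digits. Let $d_0(u),d_1(u),\dots$ be the digits of the address, and let $v(u)$ be the index of its first nonzero digit.

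The \emph{clock symbol} of tick $u$ is $(d_0(u),d_{v(u)+1}(u))$. Any $2^j$ consecutive clock symbols determine the addresses modulo $2^j$. Indeed, the addresses modulo $2^{v+1}$ locate a tick with $v(u)=v$, and its clock symbol shows digit $v+1$.

A \emph{$j$-block}, or block of \emph{level} $j$, is a run of $2^j$ ticks whose first address is divisible by $2^j$. If $B$ is a $j$-block, $B+k$ denotes the $k$th $j$-block after it.

\emph{Cells.} Each tick carries five rows of $k_0$ \emph{cells}. A $0$-block owns the first row of its tick. For $j\ge1$, a $j$-block owns row $2+(j\bmod4)$ at each of its ticks with $v(u)=\lfloor j/4\rfloor$. No cell has two owners, and a $j$-block owns at least $k_02^{3j/4-1}$ cells. A cell contains four random bits, called \emph{boxes} $0,1,2,3$, together with a \emph{cipher bit} and a \emph{list bit}, defined below.

\emph{Inputs and outputs.} The state at tick $u$ consists of the clock symbol, the cells, a \emph{pad} bit $A_u$, three \emph{radio} bits $Z_u(-1),Z_u(0),Z_u(1)$, and a bit $\zeta_u$ of entropy $1-\kappa$. The output consists of the clock symbol, all cipher and list bits, one box from each cell, and a \emph{main bit}. The input selects these as follows.
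\begin{center}
\begin{tabular}{llll}
mode & further input & main bit & box read in each cell\\ \hline
safe & a bit $x$ & $x\oplus\zeta_u$ & $3$\\
fast & a bit $x$, and one bit per cell & $x\oplus A_u$ & $0$ or $1$, as chosen\\
buy & none & $Z_u(0)$ & $2$\\
listen & a sign $\sigma=\pm1$ & $Z_u(\sigma)$ & $3$
\end{tabular}
\end{center}

\emph{Secrets.} Each $j$-block $B$ has a random \emph{password} $U_B\in\{0,1\}^{m_j}$. The pads and the password bits are called \emph{secrets}. A \emph{mask} is a finite set of boxes and radio bits. To \emph{seal} a secret under a mask is to store, in a designated cipher bit, the XOR of the secret and all bits of the mask. Cipher bits that seal nothing are fresh random bits.

\emph{Lockers.} Each $j$-block $B$ has a \emph{locker} in cells owned by $B-2$, which is called its \emph{site}. The locker seals $c_j$ secrets: the pad of $B$ if $j=0$, and the password bits of the two halves of $B$ if $j\ge1$. Each of these secrets has its own $m_j$ \emph{mask cells}. Its mask consists of box $U_B(k)$ of the $k$th such cell, for $k\in[1:m_j]$. The cipher bits of the locker lie at ticks no earlier than its last mask cell. The site of $B$ ends before the sites of its halves begin.

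\emph{Tickets.} For every $j\ge j_1$, every $j$-block $B$ and all $a,b\in[1:j]$, there is a \emph{ticket} $\tau$ of level $j$. Its \emph{counter} is $B$, and its \emph{listening interval} and \emph{prize} are
\[
I_\tau=\bigcup_{k=1}^a(B+k),\qquad J_\tau=\bigcup_{k=1}^b(B+a+3+k).
\]
The secrets of $\tau$ are the $c_\tau=bm_j$ password bits of the $j$-blocks in $J_\tau$. Its cipher bits are in cells owned by $B+a+1$, so they precede the sites of those blocks.

The ticket has a \emph{pattern} $\phi_\tau:I_\tau\to\{\pm1\}$, extended by zero. Let $e_0e_1\cdots$ be the concatenation of the Elias gamma codewords \cite{Elias} of $j,a,b,k$. This is a prefix-free encoding of $(j,a,b,k)$, of length at most $8\log j+4\le j$. On the block $B+k$ put
\[
\phi_\tau(u)=(-1)^{\sum_le_ld_l(u)} .
\]
Patterns of distinct tickets are orthogonal. To see this, let the levels be $j\le j'$. The intersection of the listening intervals is a union of $j$-blocks. On each of them the two codewords are distinct, so they differ in one of the first $j$ positions. The product of the patterns therefore sums to zero over that block.

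Each tick $u$ independently receives at most one \emph{label}. For each ticket $\tau$ of level $j$ with $u\in I_\tau$, and each secret $s$ of $\tau$, the label is $(\tau,s)$ with probability $w_j$. There are at most $j^4m_j$ such pairs of level $j$, so this is possible by \eqref{eq:j1}. The mask for $(\tau,s)$ consists of box $2$ of a dedicated cell owned by the counter, and the radio bits $Z_u(\phi_\tau(u))$ at all ticks labeled $(\tau,s)$.

An independent coin makes $\tau$ \emph{valid} with probability
\begin{equation}\label{eq:price}
\pi_\tau=\min\Big\{1,\ \frac{\kappa(1-2/j)^2|I_\tau|}{v_\tau}\Big\},\qquad v_\tau=(1-\kappa)|J_\tau|+c_\tau+1 .
\end{equation}
The ticket seals $s$ if it is valid and at least one tick is labeled $(\tau,s)$. Otherwise the designated cipher bit seals nothing.

\emph{Lists.} For $j\ge j_1$, the list bits owned by a $j$-block encode the positions and labels of those ticks in the preceding $j$-block whose labels have level $j$. If the description does not fit, these list bits are zero, as are all other list bits. An entry takes $O(j)$ bits, and the expected number of entries is at most $j^4m_j2^{j/2}$. By Markov's inequality, overflow has probability at most $\mathrm{poly}(j)2^{-j/4}$.

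The number of cells that a $j$-block needs for lockers and tickets is polynomial in $j$. Choose $k_0$ so large that they fit disjointly for every $j$, with the same layout in all $j$-blocks. This completes the construction. We record three properties.
\begin{itemize}
\item[(P1)] Each box or radio bit is in at most one mask, and lies no later than the cipher bit of that mask.
\item[(P2)] Each secret is sealed by exactly one locker, and possibly by tickets. Every cipher bit sealing a pad precedes the tick of that pad. Every cipher bit sealing a bit of $U_B$ precedes the site of $B$.
\item[(P3)] The label of a tick affects the states only at later ticks. The coin of $\tau$ affects them only after $I_\tau$.
\end{itemize}

\begin{lem}\label{lem:B}
The state is a B-process.
\end{lem}
\begin{IEEEproof}
Let $\chi_t$ indicate that time $t$ is a tick, and let $\omega_t$ be the address of the latest tick. Let $\theta_t$ be i.i.d.\ uniform variables, where $\theta_t$ supplies all the choices attached to a tick at time $t$ and to the blocks and tickets that begin there. Then $S$ is a stationary coding of the stationary process $(\chi_t,\omega_t,\theta_t)$. Keeping only the first $k$ digits of $\omega_t$ and $\theta_t$ gives a finite irreducible aperiodic Markov chain. These chains generate the whole process as $k\to\infty$. Hence $S$ is a $\bar d$-limit of stationary codings of such chains. By the theorems of Friedman and Ornstein, finite irreducible aperiodic chains are B-processes, and finite-alphabet B-processes are closed under stationary coding and $\bar d$-limits \cite[Ch.~IV]{Shields}.
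\end{IEEEproof}

\subsection{Codes Above Capacity}
\begin{lem}\label{lem:ach}
If $\kappa/2<R<1/2$, then $\liminf_n p_n(R)\ge\dfrac{\kappa(1-2R)}{2R(1-\kappa)}$.
\end{lem}
\begin{IEEEproof}
With probability tending to one, there are at least $n_0=\lfloor n/2-n^{2/3}\rfloor$ ticks in $[1:n]$. The transmitter repeats each input until a tick occurs. Let $j$ be the least integer with $j2^j\ge n$, so that $2^j=o(n)$. Put
\[
b=\lceil2^{-j}\log M\rceil,\qquad a=\lfloor2^{-j}n_0\rfloor-b-6 .
\]
For large $n$ we have $j\ge j_1$ and $a,b\in[1:j]$. Moreover, $a/b\to(1-2R)/(2R)$.

Both terminals learn the addresses modulo $2^j$ from the first $2^j$ ticks. Let $B$ be the next $j$-block, and let $\tau$ be the ticket with counter $B$ and parameters $a,b$. The transmitter buys throughout $B$, listens with the pattern $\phi_\tau$ throughout $I_\tau$, and then uses fast mode until the end of $J_\tau$. This takes at most $(a+b+6)2^j\le n_0$ ticks.

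With probability $1-o(1)$, none of the $a$ lists describing $I_\tau$ overflows, and each label $(\tau,s)$ occurs. Suppose that this happens and that $\tau$ is valid. At the end of $B+a+1$, the transmitter has read all masks of $\tau$ and knows their positions. It therefore knows the passwords of the $j$-blocks in $J_\tau$. It now opens the lockers of these blocks and of all their sub-blocks, by choosing the boxes that the passwords indicate. The cells are disjoint, and by (P2) each password arrives in time. Thus it knows $A_u$ before each tick $u\in J_\tau$. It sends a message bit XORed with $A_u$, and the receiver gets $|J_\tau|\ge\log M$ bits without error.

The probability of success is at least $\pi_\tau-o(1)$. By \eqref{eq:price}, $\pi_\tau\to\kappa(1-2R)/(2R(1-\kappa))$, which is less than one.
\end{IEEEproof}

\subsection{Upper Bound on the Capacity}
We prove that $C_n\le\kappa n/2$. Let $F$ be independent of the states, and let $N$ be the number of ticks in $[1:n]$. Let $\Gamma$ comprise the tick times, $\omega$, all labels and all coins. The idle symbols, clock symbols and list bits are functions of $\Gamma$. The rest of the output has $d=1+10k_0$ bits per tick. We order it within a tick as the main bit, then the boxes, then the cipher bits.

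A cipher bit at one of the ticks $1,\dots,N$ is \emph{readable} if it seals a secret and every bit of its mask was read during these ticks. A secret is \emph{exposed} once it has been sealed in a readable cipher bit. A locker or ticket is \emph{open} if it has a readable cipher bit. A tick in fast mode is \emph{good} if its pad is exposed, and \emph{bad} otherwise. Counting ticks by type,
\[
N=\Nn{safe}+\Nn{good}+\Nn{bad}+\Nn{buy}+\Nn{listen}.
\]
Let $\Nn{read}$ be the number of readable cipher bits of tickets, and $\Nn{open}$ the number of open tickets.

Condition on $F$, $\Gamma$ and all secrets. By (P1), an unreadable cipher bit that seals a secret contains a random bit that is never output and enters no other cipher bit. So the outputs can be generated in order as follows.
\begin{itemize}
\item Every box or radio bit that is read, and every unreadable cipher bit, is a fresh random bit.
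\item Every readable cipher bit is the XOR of its secret and the mask bits already read.
\end{itemize}
Now remove the conditioning on the secrets. For the analysis, let each password be \emph{announced} just after the boxes at the tick of the last mask cell of its locker. The \emph{history} consists of $F$, $\Gamma$, and the outputs and announcements so far. It determines whether the next cipher bit is readable, and it determines the exposed secrets. Induction along the above description gives the following property.
\begin{itemize}
\item[(P4)] Given the history, the password bits that are neither exposed nor announced, and the unexposed pads whose main bits have not yet been output, are independent and fair.
\end{itemize}

\begin{lem}\label{lem:info}
$I(F;Y^n)\le\EE[\kappa\Nn{safe}+\Nn{good}+\Nn{read}]$.
\end{lem}
\begin{IEEEproof}
Since $F$ is independent of $\Gamma$,
\[
I(F;Y^n)\le I(F;Y^n|\Gamma)\le d\,\EE N-H(Y^n|F,\Gamma).
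\]
The last entropy is at least the sum of the entropies of the output bits given the history. By (P2) and (P4), each of the $dN$ bits has entropy one, with three exceptions. The main bit has entropy $1-\kappa$ in safe mode. It has entropy zero at a good tick. A readable cipher bit has entropy zero if its secret was already exposed. A secret with $k\ge1$ readable cipher bits causes $k-1$ exceptions of the last kind, and at least $k-1$ of those $k$ bits belong to tickets. So there are at most $\Nn{read}$ such exceptions.
\end{IEEEproof}

The next lemma says that guessing passwords does not pay.

\begin{lem}\label{lem:lockers}
$\EE\Nn{good}\le\EE\sum_{\tau\ \mathrm{open}}|J_\tau|+\EE\Nn{open}+\kappa\,\EE\Nn{bad}$.
\end{lem}
\begin{IEEEproof}
We define \emph{roots} and their \emph{territories} in order of time. A ticket becomes a root, with territory $J_\tau$, at its first readable cipher bit. Let $u\in[1:N]$ be the first fast tick in the site of a block $B$. The locker of $B$ is \emph{attempted} at $u$ if no bit of $U_B$ is exposed and $B$ is not contained in the territory of a root existing before $u$. An attempted locker becomes a root, with territory $B$, at its first readable cipher bit, if there is one.

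Whenever the locker of $B$ produces a readable bit, $B$ lies in the territory of an existing root. We check this by induction on time. The site must contain a fast tick. If the locker was attempted, it is itself a root. If not, then either $B$ already lay in a territory, or a bit of $U_B$ was exposed earlier. Such a bit was exposed by a ticket whose prize contains $B$, or by the locker of the parent of $B$, to which the induction hypothesis applies. In particular, each good tick lies in the territory of a root existing before it. Hence
\begin{equation}\label{eq:good}
\Nn{good}\le\sum_{\tau\ \mathrm{open}}|J_\tau|+\Lambda,
\end{equation}
where $\Lambda$ is the total length of the territories of locker roots. For fixed $n$, $\Lambda$ is bounded, because an open locker of level $j$ needs $m_j\le5k_0n$.

Given the history at an attempt of level $j$, the locker becomes a root with probability at most $c_j2^{-m_j}$. Indeed, by (P2) and (P4) its password is uniform and independent of the history until it is announced. By then the boxes in all its mask cells have been chosen, and each of the $c_j$ groups of choices matches the password with probability at most $2^{-m_j}$.

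Each tick lies in one site of level $j$, so at most $\Nn{bad}$ attempts of level $j$ occur at bad ticks. Suppose $B$ is attempted at a good tick $u$. Then $u$ lies in the territory of an earlier root, and $B$ is not contained in that territory. So the last tick of the territory lies in $B-2$, $B-1$ or $B$. Each root thus accounts for at most three such attempts of level $j$. There are at most $\Nn{open}+\Lambda$ roots. Summing over levels,
\[
\EE\Lambda\le\eta\,\EE[\Nn{bad}+3\Nn{open}+3\Lambda].
\]
By \eqref{eq:eta}, $\EE\Lambda\le2\eta\,\EE\Nn{bad}+6\eta\,\EE\Nn{open}\le\kappa\,\EE\Nn{bad}+\EE\Nn{open}$. Now use \eqref{eq:good}.
\end{IEEEproof}

Playing the lotteries does not pay either.

\begin{lem}\label{lem:tickets}
$\EE\sum_{\tau\ \mathrm{open}}v_\tau\le\kappa\,\EE[\Nn{listen}+\Nn{buy}]$.
\end{lem}
\begin{IEEEproof}
Here we condition on $F$, the tick times and $\omega$, but not on the labels or coins. An open ticket has a buy tick in its counter and satisfies $I_\tau\subseteq[1:N]$. We consider only tickets with $I_\tau\subseteq[1:N]$. Let $\sigma_u$ be the sign chosen at tick $u\in[1:N]$ in listen mode, and let $\sigma_u=0$ otherwise. A tick $u\in I_\tau$ is \emph{missed} if $\sigma_u\ne\phi_\tau(u)$. A ticket of level $j$ is \emph{followed} if at most $2^j/j$ of its ticks are missed.

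A followed ticket has $\langle\sigma,\phi_\tau\rangle\ge(1-2/j)|I_\tau|$. The patterns are orthogonal, so Bessel's inequality gives
\[
\sum_{\tau\ \mathrm{followed}}(1-2/j)^2|I_\tau|\le\sum_\tau\frac{\langle\sigma,\phi_\tau\rangle^2}{|I_\tau|}\le\|\sigma\|^2=\Nn{listen},
\]
where $j$ denotes the level of $\tau$. By (P3), the coin of $\tau$ is independent of whether $\tau$ is followed. By \eqref{eq:price}, open followed tickets therefore contribute at most
\[
\sum_\tau\pi_\tau v_\tau\,\PP\{\tau\text{ followed}\}\le\kappa\,\EE\Nn{listen}.
\]

Next fix a ticket $\tau$ of level $j$ and one of its secrets $s$. By (P3), the input at tick $u$ is determined by the earlier labels and by randomness independent of all labels. Hence
\[
\prod_{u\in I_\tau\ \mathrm{missed}}\frac{\mathbf 1\{u\text{ is not labeled }(\tau,s)\}}{1-w_j}
\]
is the final value of a martingale with mean one, also when conditioned on the inputs in the counter. If $\tau$ is not followed and the cipher bit for $s$ is readable, the product is at least $(1-w_j)^{-2^j/j}$. By Markov's inequality and a union bound over $s$,
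\[
\PP\{\tau\text{ open and not followed}\}\le c_\tau\exp(-2^{j/2}/j)\,\PP\{\text{its counter has a buy tick}\}.
\]
Each tick lies in the counters of $j^2$ tickets of level $j$. Also $c_\tau\le jm_j$ and $v_\tau\le j2^j+jm_j+1$. By \eqref{eq:j1}, the open tickets that are not followed contribute at most $\kappa\,\EE\Nn{buy}$.
\end{IEEEproof}

Since $\Nn{read}\le\sum_{\tau\ \mathrm{open}}c_\tau$, Lemmas~\ref{lem:lockers} and~\ref{lem:tickets} give
\[
\EE[(1-\kappa)\Nn{good}+\Nn{read}]\le\EE\sum_{\tau\ \mathrm{open}}v_\tau+\kappa\,\EE\Nn{bad}\le\kappa\,\EE[\Nn{bad}+\Nn{buy}+\Nn{listen}].
\]
Lemma~\ref{lem:info} now yields $I(F;Y^n)\le\kappa\,\EE N=\kappa n/2$.

\subsection{Completing the Proof}
In safe mode, the main bit and the idle symbol form a DMC of capacity $\kappa/2$. Thus $\kappa/2\le\Cnf\le C\le\kappa/2$. The following lemma is proved in Appendix~\ref{app:upper}.

\begin{lem}\label{lem:upper}
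The constructed channel has $\Cb\le1/2$.
\end{lem}

By Lemma~\ref{lem:ach}, $p_n(R)$ does not tend to zero for $\kappa/2<R<1/2$. Theorem~\ref{thm:main} then forces $\Cb\ge1/2$, so $\Cb=1/2$. With these values of $C$ and $\Cb$, the lower bound in Lemma~\ref{lem:ach} equals $\Phi(R)$. Theorem~\ref{thm:main} supplies the matching upper bound and covers $R\ge1/2$. The statement without feedback follows from Lemma~\ref{lem:B} and Proposition~\ref{prop:nf}. \hfill$\blacksquare$

\begin{IEEEproof}[Proof of Corollary \ref{cor:dbar}]
Obtain $S^{(k)}$ by setting the passwords of all $k$-blocks to zero. The proof of Lemma~\ref{lem:B} still applies. The only changes are in the cipher bits of lockers of levels $k$ and $k+1$, and of tickets of level $k$. Their density is at most $\mathrm{poly}(k)2^{-k}$. After a bounded number of ticks, a transmitter in fast mode can open every locker of level at most $k$. It then conveys one bit per tick.
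\end{IEEEproof}

\section*{Conclusion}
For channels with a hidden stationary ergodic state, the strong converse with feedback must in general be replaced by \eqref{eq:harm}, and no better bound in terms of $C$ and $\Cb$ exists. Absolute regularity of the state restores the strong converse, whereas being a B-process does not. Our results do not cover states with unbounded dependence on the inputs, which \cite{HAP} allows, and they do not concern the error exponent below capacity. The extremal channel has large alphabets and a deterministic $Q$. We do not know whether equality in \eqref{eq:harm} with $C<\Cb$ is possible for a strictly positive $Q$, or whether $C<\Cb$ always makes the strong converse fail.

\appendices
\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
Take a warm start of length $n+m$. Let $F'$ be the continuation of $F$ after $Y^n$, and let $Y'=Y_{n+1}^{n+m}$. Then $F'$ is a warm start at time $n$, and
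\[
I(F,S_{\le0};Y'|Y^n)\le H(Y')-H(Y'|F,Y^n,S_{\le n})=I(F',S_{\le n};Y')\le\Cb_m .
\]
So $\Cb_n$ is subadditive, which gives the first two claims. Clearly $C_n\le\Cb_n\le n\log|\CY|$. If $\nu=0$, then
\[
I(F,S_{\le0};Y^n)\le I(S_{\le0};S^n)+\sum_{t=1}^nI(X_t;Y_t|S^n,Y^{t-1})\le o(n)+nC_S,
\]
by \eqref{eq:past}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:vl}}\label{app:vl}
Fix an integer $K>1/(1-\epsilon)$, and put $\ell=\EE T$ and $n=\lceil K\ell\rceil$. Then $\PP\{T>n\}\le1/K$. Round $\min\{T,n\}$ up to the $K^2$-grid, extending the encoder arbitrarily after $T$. This gives a stopping time $T'$ of the outputs with $\EE T'\le\ell+n/K^2+1$. The message can be estimated from $Y^{T'}$ with error probability at most $\epsilon+1/K+o(1)$. By Fano's inequality,
\[
(1-\epsilon-1/K-o(1))\log M\le1+I(W;Y^{T'})=1+\EE\,i_{T'}.
\]
The right side is at most $1+n\log|\CY|$, so $\ell\to\infty$. By Lemma~\ref{lem:stop}, it is also at most $C\ell(1+1/K)+o(\ell)$. Letting $K\to\infty$ proves the bound. Fixed-length codes achieve every rate below $C$, by Fact~\ref{fact:kim}. \hfill$\blacksquare$

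\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}
We show that ordinary codes succeed, at every rate below $\Cb$, with a probability bounded below independently of the rate. Theorem~\ref{thm:main} allows this only if $C=\Cb$.

For each $n$, choose a warm start with $I(F,S_{\le0};Y^n)\ge n\Cb-1$, and put
\[
\iota=\log\frac{P_F(Y^n|S_{\le0})}{P(Y^n)}.
\]
We have $\iota\le-\log P(Y^n)$, and this bound exceeds $n\log|\CY|+\gamma$ with probability at most $2^{-\gamma}$. So $\iota^+/n$ is uniformly integrable. Lemma~\ref{lem:slope} with $G=(F,S_{\le0})$ then gives $\EE(\iota-n\Cb)^+=o(n)$. Since $\EE\iota\ge n\Cb-1$, it follows that $\iota/n\to\Cb$ in probability.

For $v\in\CY^g$, let $F_v$ be the continuation of $F$ after the outputs $v$. Let $\hat F$ be a strategy of length $n-g$, independent of the channel, and distributed as $F_V$ with $V$ uniform and independent of $F$. Let $\hat Y$ be its output and $\hat q$ the law of $\hat Y$. In the warm start, write $F'=F_{Y^g}$ and $Y'=Y_{g+1}^n$. For each $\delta>0$, the following hold with probability tending to one:
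\[
P_F(Y^n|S_{\le0})\le2^{\delta n}P_F(Y^n)\le2^{\delta n}P_{F'}(Y'),\qquad P(Y^n)\ge2^{-\delta n}|\CY|^{-g}\hat q(Y').
\]
For the first inequality, the logarithm of the ratio has mean at most $I(S_{\le0};S^n)=o(n)$, by data processing. Its negative part has mean at most two, by \eqref{eq:lr}, so Markov's inequality applies. The second follows by dropping the first $g$ factors from the product of transition probabilities that defines $P_F$, and using stationarity. The third is \eqref{eq:lr}.

Fix $0<R<R'<\Cb$, and let $E=\{(f,y):P_f(y)>2^{nR'}\hat q(y)\}$. We have shown that $\PP\{(F',Y')\in E\}\to1$. This event is contained in the union, over $v\in\CY^g$, of the events that $F_v$ and the output it would produce at times $g+1,\dots,n$ lie in $E$. That union is determined by $F$ and by the states and noise after time $g$. Their joint law is within $\beta(g)$ of the product law, because $F$ depends on those states only through $S_{\le0}$. A union bound under the product law gives
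\[
1-o(1)\le\beta(g)+|\CY|^g\,\PP\{(\hat F,\hat Y)\in E\}.
\]

Draw $M=\lceil2^{(n-g)R}\rceil$ independent copies of $\hat F$ as a code. Decode to the unique message whose strategy lies in $E$ together with the output. A wrong message passes this test with probability at most $2^{-nR'}$. Hence
\[
\liminf_np_n(R)\ge(1-\beta(g))|\CY|^{-g}>0\qquad\text{for all }0<R<\Cb.
\]
If $C<\Cb$, then $\Phi(R)\to0$ as $R\uparrow\Cb$, contradicting Theorem~\ref{thm:main}. So $C=\Cb$, and Theorem~\ref{thm:main} gives the strong converse. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:nf}}\label{app:nf}
Let $R>\Cnf+4\delta$, and take $L$ so large that $\Cnf_L\le L(\Cnf+\delta)$. By padding, assume $n=kL$. Let $P_L$ be the channel of $L$ consecutive uses, and let $q$ be its capacity-achieving output law. Then $D(P_L(\cdot|x)\|q)\le\Cnf_L$ for all $x\in\CX^L$. Split a codeword $x^n$ and its output into blocks $x_{(b)}$ and $Y_{(b)}$, and write
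\[
\log\frac{P(Y^n|x^n)}{\prod_bq(Y_{(b)})}=\log\frac{P(Y^n|x^n)}{\prod_bP_L(Y_{(b)}|x_{(b)})}+\sum_b\log\frac{P_L(Y_{(b)}|x_{(b)})}{q(Y_{(b)})}.
\]
By data processing, the first term has mean at most $kH(S^L)-H(S^n)\le n\epsilon_L$, where $\epsilon_L=H(S^L)/L-h$. By \eqref{eq:lr} and Markov's inequality, it exceeds $\delta n$ with probability at most $\epsilon_L/\delta+o(1)$.

The second term has mean at most $n(\Cnf+\delta)$. Its summands are shifts of finitely many bounded functions of the states and the noise. That joint process is mixing, so the variance of the sum is $o(n^2)$, uniformly in $x^n$. By \eqref{eq:vh} with $\gamma=\delta n$, we get $\limsup P_c\le\epsilon_L/\delta$. Finally, $\epsilon_L\to0$ as $L\to\infty$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}
Let $F$ be a warm start. Let $O^n$ be the part of the output consisting of the idle symbols, clock symbols and list bits. It is a function of $S^n$, and also of $\Gamma$. We have
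\[
H(Y^n)\le H(O^n)+d\,\EE N,\qquad H(O^n|F,S_{\le0})\ge H(O^n)-I(S_{\le0};S^n).
\]
By \eqref{eq:past},
\begin{equation}\label{eq:warm}
I(F,S_{\le0};Y^n)\le d\,\EE N-H(Y^n|F,S_{\le0},\Gamma)+o(n).
\end{equation}

Call a secret \emph{old} if one of its designated cipher bits lies at a tick $u\le0$. By (P2), $S_{\le0}$ is a function of $\Gamma$, the old secrets, and the boxes, radio bits, bits $\zeta_u$ and fresh cipher bits at ticks $u\le0$. Condition on all of these and on $F$. The remaining primitive choices are still independent, with their original laws. The argument of Lemma~\ref{lem:info} therefore applies, if old secrets count as exposed and all boxes and radio bits at ticks $u\le0$ count as read.

Call a designated cipher bit at one of the ticks $1,\dots,N$ \emph{early} if its secret is old, or if it belongs to a ticket whose counter begins at a tick $u\le0$. Let $\Nn{early}$ count the early bits. The main bits lose at most $\Nn{safe}+\Nn{good}$ bits of entropy. The cipher bits lose at most $\Nn{early}$, plus the number of readable ticket bits that are not early. Each of the latter needs a listen tick in $[1:N]$ carrying its own label, so there are at most $\Nn{listen}$ of them. The total loss is at most $N+\Nn{early}$, and \eqref{eq:warm} gives
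\[
\Cb_n\le n/2+\EE\Nn{early}+o(n).
\]

All cipher bits designated for the password of an $i$-block lie within the $(i+6)2^i$ ticks before that block. A pad has only one designated cipher bit. A ticket of level $j$ has its cipher bits within $(j+2)2^j$ ticks of the start of its counter. Hence the early bits of lockers and tickets of level $j$ lie among the first $(j+6)2^j$ ticks. Since the address is uniform, the expected number of cipher bits of level $j$ at a given tick is at most $\mathrm{poly}(j)2^{-j}$. Therefore
\[
\EE\Nn{early}\le\sum_{j\ge0}\mathrm{poly}(j)\,2^{-j}\min\{n,(j+6)2^j\}=o(n),
\]
by dominated convergence. Thus $\Cb\le1/2$. \hfill$\blacksquare$

\end{document}
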